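\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lem}{Lemma}

\begin{document}

\title[]{A Short Proof that Lattice Rules are Strict Local Minima of a Nonlocal Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lattice rule, energy functional, low discrepancy, convexity.}
\subjclass[2020]{11K38, 26B25, 65D32.}

\begin{abstract}
Let $X_N \subset \mathbb{T}^2$ be the lattice rule generated by $(1/N, a/N)$, where $a$ and $N$ are coprime. Steinerberger proved that $X_N$ is a critical point of
$$ E(X) = \sum_{m \neq n} \prod_{k=1}^{2} \left(1 - \log \left| 2 \sin (\pi (x_{m,k} - x_{n,k})) \right| \right)$$
and that it is a strict local minimum when $a^2 \equiv 1 \pmod N$. We give a proof that consists of one reflection and one completed square. It works for every $a$ coprime to $N$ and allows all points to move at the same time.
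\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.} One way to spread points evenly over a torus is to let them repel each other. Steinerberger \cite{stein} used the Erd\H{o}s--Tur\'an--Koksma inequality to derive an interaction adapted to discrepancy. For $X = \{x_0, \dots, x_{N-1}\} \subset \mathbb{T}^2$, his energy is
$$ E(X) = \sum_{m \neq n} G(x_m - x_n),$$
where
$$ G(x,y) = g(x) g(y) \qquad \mbox{and} \qquad g(x) = 1 - \log |2 \sin (\pi x)|.$$
The function $g$ is even, $1$-periodic and smooth away from the integers, where it is given the value $\infty$. In the experiments of \cite{stein}, gradient descent on $E$ lowers the discrepancy of many classical point sets.

\subsection{The problem.} The main theorem of \cite{stein} concerns the lattice rules
$$ X_N = \left\{ x_n = \left( \frac{n}{N}, \frac{an}{N} \right) \bmod 1 : 0 \leq n \leq N-1 \right\}, \qquad N \geq 2, \quad \gcd(a,N) = 1.$$
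It says that they are critical points: displacing a single point by a distance $\varepsilon$ changes the energy by $\mathcal{O}(\varepsilon^2)$. It also says that they are strict local minima when $a^2 \equiv 1 \pmod N$: the change is then $\sim c\,\varepsilon^2$ with $c > 0$. The proof writes the second order term as three trigonometric sums, estimates one of them by the other two, and identifies those two by means of the involution $n \mapsto an$. We show that these sums need not be compared at all, since each pair of points makes a contribution of the right sign.

\subsection{Related results.} The idea of using convexity of a product kernel pair by pair appears in the work of Hinrichs \& Oettershagen \cite[Propositions 1 and 2]{ho}. They treat a kernel with quadratic polynomials as factors through the determinant of its Hessian, and they note that lattices are local minima of the resulting energy.

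The closest result is due to Bilyk, Nagel \& Ruohoniemi \cite{bnr}, who allow any factor that is decreasing and logarithmically convex on $(0,1/2]$. They sort configurations into permutation types, show that a lattice has the least energy within its type, and deduce that every lattice is a local minimum \cite[Theorem 4.2 and Corollary 4.4]{bnr}. This applies to $g$, so we do not claim local minimality for general $a$ as new. To reach Steinerberger's theorem by that route, one needs the comparison theorem for permutation types, a proof that $g$ is logarithmically convex, and a second order estimate giving $c>0$, which local minimality alone does not imply. The proof below obtains the second order estimate in one line and needs neither permutation types nor a comparison theorem.

Two ingredients go back to \cite{stein} and are proved again here. The first is the reflection symmetry behind criticality. The second is inequality \eqref{eq:cos}, whose verification is left to the reader in \cite[\S 4.1]{stein}. It is used there to prove what amounts to the case $|u| = |v|$ of our Lemma. Treating all directions $(u,v)$ at once is what makes the rest of that argument unnecessary.

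\subsection{Outline of the paper.} The result is stated in \S 2, and \S 3 contains its entire proof. The comments in \S 4 are not needed for it.

\section{The result}
Given $W = (w_0, \dots, w_{N-1}) \in (\mathbb{R}^2)^N$, we write $X_N + W$ for the configuration with points $x_n + w_n$. If all the $w_n$ are equal, this is a translate of $X_N$ and has the same energy. In every other direction the energy grows quadratically.

\begin{thm} For every lattice rule we have $\nabla E(X_N) = 0$. If the vectors $w_n$ are not all equal, then there is $c > 0$ such that
$$ E(X_N + \varepsilon W) = E(X_N) + c\, \varepsilon^2 + \mathcal{O}(|\varepsilon|^3) \qquad \mbox{as } \varepsilon \to 0.$$
Up to translations, $X_N$ is a strict local minimum of $E$.
\end{thm}

The theorem of \cite{stein} is contained in the case where exactly one $w_n$ is nonzero.

\section{Proof of the Theorem}
\subsection{An Inequality.} We begin with a single pair of points.

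\begin{lem} If $x, y \in \mathbb{R} \setminus \mathbb{Z}$ and $(u,v) \neq (0,0)$, then
$$ \frac{d^2}{dt^2}\, G(x + tu, y + tv) \Big|_{t=0} > 0.$$
\end{lem}

\begin{proof} For $s = |\sin (\pi x)| > 0$ we have $2s \leq 1 + s^2 < e^{s^2}$, and therefore
\begin{equation} \label{eq:cos}
g(x) = 1 - \log (2s) > 1 - s^2 = \cos^2 (\pi x).
\end{equation}
Put $p = \pi u / \sin (\pi x)$ and $q = \pi v / \sin (\pi y)$, which are not both zero. Since $g'(x) = -\pi \cot (\pi x)$ and $g''(x) = \pi^2 / \sin^2 (\pi x)$, the derivative in question equals
$$ p^2 g(y) + 2pq \cos (\pi x) \cos (\pi y) + q^2 g(x).$$
By \eqref{eq:cos}, this is strictly larger than $\left( p \cos (\pi y) + q \cos (\pi x) \right)^2 \geq 0$.
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof} Since $\gcd(a,N) = 1$, no coordinate of $x_m - x_n$ is an integer when $m \neq n$, so $E$ is smooth near $X_N$. Move a single point by $w$. Because $X_N$ is a group and $G$ is even, the terms of $E$ involving that point add up to
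$$ 2 \sum_{z \in X_N \setminus \{0\}} G(z + w).$$
The reflection $z \mapsto -z$ shows that this is an even function of $w$, so its gradient vanishes at $w = 0$. This holds for each point, and hence $\nabla E(X_N) = 0$. Next,
$$ \frac{d^2}{dt^2}\, E(X_N + tW) \Big|_{t=0} = \sum_{m \neq n} \frac{d^2}{dt^2}\, G\big(x_m - x_n + t(w_m - w_n)\big) \Big|_{t=0}.$$
A summand is zero if $w_m = w_n$ and is positive otherwise, by the Lemma. The sum is thus positive unless all the $w_n$ are equal, and Taylor's formula gives the expansion. Once translations are removed by fixing $x_0$, the Hessian in the remaining points is positive definite, so $X_N$ is a strict local minimum.
\end{proof}

\section{Comments}
\subsection{The determinant.} Summing the Hessian of $G$ over $X_N \setminus \{0\}$ gives a positive definite matrix, by the Lemma. Its determinant is positive, which reads
\begin{align*}
& \left( \sum_{n=1}^{N-1} \frac{g(an/N)}{\sin^2 (\pi n/N)} \right) \left( \sum_{n=1}^{N-1} \frac{g(n/N)}{\sin^2 (\pi an/N)} \right) \\
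& \qquad \qquad > \left( \sum_{n=1}^{N-1} \cot \left( \frac{\pi n}{N} \right) \cot \left( \frac{\pi a n}{N} \right) \right)^2.
\end{align*}
This is the determinant inequality asked for at the end of \cite{stein} (in the arXiv version, the labels of the second and third sums are interchanged).

\subsection{Higher dimensions.} On $\mathbb{T}^d$, the energy is defined by $G(z) = g(z_1) \cdots g(z_d)$. Phrased in terms of logarithmic convexity, the hypothesis used in \cite{bnr}, the argument extends to this setting and gives an explicit gap.

\begin{proposition} Let $a_1, \dots, a_d$ be coprime to $N$ and let $X \subset \mathbb{T}^d$ consist of the points $x_n = (a_1 n/N, \dots, a_d n/N)$, $0 \leq n \leq N-1$. If $W \in (\mathbb{R}^d)^N$ and $E(X + tW) < \infty$ for all $0 \leq t \leq 1$, then
$$ E(X + W) \geq E(X) + 3 (1 - \log 2)^d \sum_{m \neq n} \| w_m - w_n \|_2^2.$$
\end{proposition}

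The assumption holds, for instance, if $\|w_n\|_{\infty} < 1/(2N)$ for all $n$.

\begin{proof} Let $s = |\sin (\pi x)| > 0$. Applying $\log r \leq r - 1$ to $r = 2s^2$ and to $r = 1/(2s)$ gives $s^2 - \log (2s) \geq (1 - \log 2)/2$ and $s\, g(x) \leq 1/2$. As $g \geq 1 - \log 2 > 0$, we get
$$ (\log g)''(x) = \pi^2\, \frac{s^2 - \log (2s)}{s^2 g(x)^2} \geq 2 \pi^2 (1 - \log 2) > 6.$$
For $m \neq n$, the function $h(t) = G(x_m - x_n + t(w_m - w_n))$ is smooth on $[0,1]$ and
$$ h'' = h \cdot (\log h)'' + \frac{(h')^2}{h} \geq 6 (1 - \log 2)^d\, \| w_m - w_n \|_2^2.$$
The reflection argument of \S 3.2 applies unchanged and gives $\nabla E(X) = 0$. Summing over $m \neq n$ and integrating twice in $t$ proves the claim.
\end{proof}

\end{document}
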